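# A Short Proof of Stable Signal Reconstruction via ℓ¹-Minimization in Redundant Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haltmeier proved that ℓ¹-analysis regularization in an arbitrary frame recovers a sparse signal with an error proportional to the noise level, provided that a source condition and a restricted injectivity condition hold. We give a short, self-contained proof of this theorem in its original Hilbert space setting, for both the constrained and the penalized program, and with the original constants. The proof compares a signal with its least squares refit. The required inequality is immediate for a single dual frame element, and it extends to all signals by summation.**

***Index Terms*—Inverse problems, ℓ¹-minimization, analysis prior, frames, source condition, linear error estimates.**

## I. Introduction

Let $\mathbf K\colon\mathcal U\to\mathcal V$ be a bounded linear operator between real Hilbert spaces. We want to recover a signal $u_\star\in\mathcal U$ from data $v_\delta\in\mathcal V$ with

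$$\|\mathbf Ku_\star-v_\delta\|\le\delta, \tag{I.1}$$

where $\delta>0$ is known. Since $\mathbf K$ need not have a bounded inverse, this requires prior information on $u_\star$.

### A. Sparse ℓ¹-Regularization

Suppose that $u_\star$ has few nonzero coefficients with respect to a frame $\mathcal D=\{\phi_\omega:\omega\in\Omega\}$. Such signals are favored by the penalty

$$\mathrm R(u):=\sum_{\omega\in\Omega}|\langle\phi_\omega,u\rangle|\in[0,\infty].$$

It is used either in the constrained program

$$\text{minimize }\ \mathrm R(u)\quad\text{such that}\quad\|\mathbf Ku-v_\delta\|\le\delta, \tag{I.2}$$

or, with a parameter $\alpha>0$, in the Tikhonov program

$$\text{minimize }\ \|\mathbf Ku-v_\delta\|^2+\alpha\,\mathrm R(u). \tag{I.3}$$

Haltmeier [1, Theorem III.8] bounded the errors of both programs by explicit multiples of $\delta$. The frame may be redundant and non-tight, and the spaces may be infinite dimensional.

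### B. Main Results

We give a simpler proof of that theorem, restated below as Theorem III.2. Its injectivity assumption provides a least squares inverse $\mathbf B$ of $\mathbf K$ on a finite dimensional subspace, and its source condition provides an element $\lambda\in\mathcal V$. Our only lemma states that

$$\|u-\mathbf{BK}u\|\le\gamma\,\bigl(\mathrm R(u)-\langle\lambda,\mathbf Ku\rangle\bigr) \tag{I.4}$$

with an explicit constant $\gamma$. The left side is a seminorm of $u$, so it can be estimated term by term in the frame expansion of $u$. The theorem then follows from the triangle inequality for the three points $u$, $\mathbf{BK}u$ and $u_\star$.

### C. Relations to Prior Work

The proof in [1] extends the orthonormal basis arguments of Grasmair, Haltmeier and Scherzer [2], [3]. It uses eight lemmas and has four stages:

1) The Bregman distance and the residual are bounded by results quoted from [3], [4].
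2) The Bregman distance is shown to dominate the ℓ²-norm of a coefficient tail.
3) This bound is transferred to $\mathcal U$ by the dual synthesis operator.
4) The error is split into a head and a tail, and the head is bounded by the tail and the residual.

The shortest later argument that we know is due to Fadili, Peyré, Vaiter, Deledalle and Salmon [5]. It follows the same pattern for a wider class of penalties. It treats (I.3) in finite dimensions, refers elsewhere for the first stage, and omits the proof of its frame version. Zhang, Yan and Yin [6] treat both programs in finite dimensions, again through the Bregman distance. The approaches by sharp minima [7] and tangent cones [8] cover more general penalties, but they are also finite dimensional and rely on variational analysis.

In the present proof, one summation replaces stages 2–4. No head, tail or coefficient projector is introduced, and no comparison of ℓ²- and ℓ¹-norms is needed. What remains of stage 1 is a scalar inequality, which we derive in place.

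Several ingredients are known. The bracket in (I.4) equals the Bregman distance used in [1], and (I.4) implies [1, Lemma III.12]. Our final comparison of objective values is the standard one from [2]–[4]. Column-by-column bounds occur in Tropp's exact recovery condition [9] and in dual certificate arguments such as [10, Theorem 4.33]. Least squares refitting is a familiar post-processing step [11]. Our contribution is to base the proof on the refit and on the single inequality (III.3), which holds for every frame index. We have not seen this argument elsewhere.

## II. Notation and Preliminaries

The index set $\Omega$ is at most countable, $\mathbf e_\omega$ denotes a standard unit vector of $\ell^2(\Omega)$, and a superscript $T$ denotes the adjoint.

### A. Frames

A frame $\mathcal D$ with bounds $0<a\le b<\infty$ is a family whose analysis operator $\mathbf\Phi^Tu:=(\langle\phi_\omega,u\rangle)_{\omega\in\Omega}$ satisfies

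$$a\|u\|^2\le\|\mathbf\Phi^Tu\|_2^2\le b\|u\|^2\qquad\text{for all }u\in\mathcal U.$$

Hence $\mathbf{\Phi\Phi}^T$ has a bounded inverse, and the dual frame is defined by $\psi_\omega:=(\mathbf{\Phi\Phi}^T)^{-1}\phi_\omega$. We use the two standard facts

$$u=\sum_{\omega\in\Omega}\langle\phi_\omega,u\rangle\,\psi_\omega,\qquad\|\psi_\omega\|\le a^{-1/2}. \tag{II.1}$$

The first is the identity $u=(\mathbf{\Phi\Phi}^T)^{-1}\mathbf{\Phi\Phi}^Tu$. For the second, note that $p:=\langle\phi_\omega,\psi_\omega\rangle=\|\mathbf\Phi^T\psi_\omega\|_2^2\ge p^2$, whence $a\|\psi_\omega\|^2\le p\le1$.

### B. Subdifferential

Let $x_\star$ be a finitely supported sequence. The subdifferential $\partial\|\cdot\|_1(x_\star)$ consists of all $\xi\in\ell^2(\Omega)$ such that $\|x\|_1\ge\|x_\star\|_1+\langle\xi,x-x_\star\rangle$ for every $x\in\ell^2(\Omega)$. Taking $x=x_\star\pm\mathbf e_\omega$ and then $x=0$ shows that

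$$|\xi(\omega)|\le1\quad\text{for all }\omega\in\Omega,\qquad\langle\xi,x_\star\rangle=\|x_\star\|_1. \tag{II.2}$$

## III. ℓ¹-Analysis Regularization

### A. Main Error Estimates

The hypotheses are those of [1, Assumption III.6].

**Assumption III.1.**

1) *The operator $\mathbf K\colon\mathcal U\to\mathcal V$ is linear and bounded.*
2) *The family $\mathcal D$ is a frame with lower bound $a$ and dual elements $\psi_\omega$.*
3) *The sequence $\mathbf\Phi^Tu_\star$ has finite support.*
4) *There are $\xi\in\partial\|\cdot\|_1(\mathbf\Phi^Tu_\star)$ and $\lambda\in\mathcal V$ with $\mathbf\Phi\xi=\mathbf K^T\lambda$.*
5) *There is $t\in(0,1)$ such that, with $\Omega_\star:=\{\omega:|\xi(\omega)|>t\}$, the restriction $\mathbf K_{\Omega_\star}$ of $\mathbf K$ to $\operatorname{Span}\{\psi_\omega:\omega\in\Omega_\star\}$ is injective.*

The set $\Omega_\star$ is finite because $\xi\in\ell^2(\Omega)$. Thus $\mathbf K_{\Omega_\star}$ has a bounded inverse on its finite dimensional range, and we can set

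$$M:=\|\mathbf K_{\Omega_\star}^{-1}\|,\qquad\gamma:=\frac{1+M\|\mathbf K\|}{a^{1/2}(1-t)}. \tag{III.1}$$

**Theorem III.2** (Haltmeier [1]). *Let Assumption III.1 and the noise bound (I.1) hold.*

1) *If $u$ solves (I.2), then $\|u-u_\star\|\le c_1\delta$, where*
$$c_1:=2\bigl(M+\gamma\|\lambda\|\bigr).$$

2) *If $u$ solves (I.3) with $\alpha=C\delta$ and $C>0$, then $\|u-u_\star\|\le c_2\delta$, where*
$$c_2:=M\bigl(2+C\|\lambda\|\bigr)+\gamma\,\frac{(1+C\|\lambda\|/2)^2}{C}.$$

With (III.1) inserted, these are exactly the constants of [1].

### B. Proof of Theorem III.2

Let $\mathbf B\colon\mathcal V\to\mathcal U$ be the orthogonal projection onto $\operatorname{Ran}(\mathbf K_{\Omega_\star})$ followed by $\mathbf K_{\Omega_\star}^{-1}$. Then $\|\mathbf B\|=M$, and $\mathbf{BK}\psi_\omega=\psi_\omega$ for $\omega\in\Omega_\star$.

**Lemma III.3.** *Every $u\in\mathcal U$ with $\mathrm R(u)<\infty$ satisfies*

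$$\|u-\mathbf{BK}u\|\le\gamma\,\bigl(\mathrm R(u)-\langle\lambda,\mathbf Ku\rangle\bigr). \tag{III.2}$$

*Proof:* For all $\omega\in\Omega$ we have

$$\|\psi_\omega-\mathbf{BK}\psi_\omega\|\le\gamma\,\bigl(1-|\xi(\omega)|\bigr). \tag{III.3}$$

Indeed, if $t<|\xi(\omega)|\le1$, the left side is zero. If $|\xi(\omega)|\le t$, it is at most $(1+M\|\mathbf K\|)\,a^{-1/2}=\gamma(1-t)$. With $x:=\mathbf\Phi^Tu$, the expansion (II.1) now gives

$$\|u-\mathbf{BK}u\|\le\sum_{\omega\in\Omega}|x(\omega)|\,\|\psi_\omega-\mathbf{BK}\psi_\omega\|\le\gamma\,\bigl(\|x\|_1-\langle\xi,x\rangle\bigr).$$

This is (III.2), because $\langle\xi,x\rangle=\langle\mathbf\Phi\xi,u\rangle=\langle\lambda,\mathbf Ku\rangle$. ∎

By (II.2) we have $\mathrm R(u_\star)=\langle\lambda,\mathbf Ku_\star\rangle$, so the lemma shows that $\mathbf{BK}u_\star=u_\star$.

Let $u$ solve either program. Then $\mathrm R(u)<\infty$, since $u_\star$ is admissible and has a finite objective value. Put $s:=\delta+\|\mathbf Ku-v_\delta\|$, so that $\|\mathbf Ku-\mathbf Ku_\star\|\le s$. The two identities for $u_\star$ and the lemma yield

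$$\|\mathbf{BK}u-u_\star\|\le Ms, \tag{III.4}$$

$$\|u-\mathbf{BK}u\|\le\gamma\,\bigl(\mathrm R(u)-\mathrm R(u_\star)+\|\lambda\|s\bigr). \tag{III.5}$$

*Proof of Item 1.* Here $s\le2\delta$ and $\mathrm R(u)\le\mathrm R(u_\star)$. Adding (III.4) and (III.5) gives $\|u-u_\star\|\le2(M+\gamma\|\lambda\|)\,\delta$.

*Proof of Item 2.* Comparing the objective values at $u$ and $u_\star$ gives

$$\alpha\bigl(\mathrm R(u)-\mathrm R(u_\star)\bigr)\le\delta^2-(s-\delta)^2=s(2\delta-s).$$

With $\sigma:=2\delta+\alpha\|\lambda\|$, inequality (III.5) therefore implies

$$0\le\|u-\mathbf{BK}u\|\le\frac{\gamma}{\alpha}\,s(\sigma-s)\le\frac{\gamma\sigma^2}{4\alpha}.$$

Since $s>0$, this also forces $s\le\sigma$. Adding (III.4) and inserting $\alpha=C\delta$, we obtain

$$\|u-u_\star\|\le M\sigma+\frac{\gamma\sigma^2}{4\alpha}=c_2\delta.$$

This completes the proof of Theorem III.2. ∎

### C. Sharper Constants and Weaker Injectivity

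The following by-products are not needed for the theorem.

**Remark III.4.** The frame bound and the injectivity assumption entered the estimates only through (III.3). Suppose that Items 1–4 of Assumption III.1 hold, and let $\{\psi_\omega\}$ be any family for which the expansion in (II.1) is valid. If (III.3) holds for some bounded linear $\mathbf B\colon\mathcal V\to\mathcal U$ and some $\gamma>0$, then the same proof gives both estimates with this $\gamma$ and with $M=\|\mathbf B\|$.

In particular, $a^{-1/2}$ may be replaced in (III.1) by $\sup_\omega\|\psi_\omega\|$. For a tight frame of $N$ unit vectors in $\mathbb R^n$ we have $a=N/n$ and $\|\psi_\omega\|=1/a$. In that case $\gamma$ improves by the factor $\sqrt{N/n}$.

**Remark III.5.** The finite dimensional results in [5], [6] require injectivity of $\mathbf K$ only on

$$\mathcal N:=\{u:\langle\phi_\omega,u\rangle=0\text{ for all }\omega\notin\Omega_\star\}\subset\operatorname{Span}\{\psi_\omega:\omega\in\Omega_\star\}.$$

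Our proof gives linear estimates under this hypothesis too, in any dimension, after a change of dual frame.

Let $E$ be the finite dimensional space of sequences supported in $\Omega_\star$, and write $E=\mathbf\Phi^T\mathcal N\oplus F$. Then $F$ meets the closed subspace $\operatorname{Ran}(\mathbf\Phi^T)$ only in $0$. Hence the map $\mathbf\Phi^Tu+y\mapsto u$, for $u\in\mathcal U$ and $y\in F$, is well defined and bounded. Extend it to a bounded operator $\mathbf\Psi'\colon\ell^2(\Omega)\to\mathcal U$. The elements $\psi'_\omega:=\mathbf\Psi'\mathbf e_\omega$ satisfy the expansion in (II.1), and they lie in $\mathcal N$ for $\omega\in\Omega_\star$. With $\mathbf B$ built from $\mathbf K|_{\mathcal N}$, they satisfy (III.3) for $\gamma=(1+\|\mathbf B\|\|\mathbf K\|)\|\mathbf\Psi'\|/(1-t)$, so Remark III.4 applies.

## IV. Conclusion

Both error estimates of [1] follow from summing (III.3) over the frame expansion of a minimizer and comparing objective values. The proof also explains the form of $c_1$ and $c_2$. In each, the term containing $\gamma$ bounds the distance from the minimizer to its least squares refit, and the other term bounds the distance from the refit to the true signal.
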